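# False Selections Set the Eligibility Trace of Lasso-TD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what Lasso-TD computes when it selects features that are pure noise. We consider a single trajectory of length $n$ whose signal features are supplemented with Gaussian features drawn afresh at every step. We show that if $k<n$ noise features and $s$ signal features are selected, the signal part of the solution is close to that of Lasso-TD *with eligibility traces*, run without the noise, with trace parameter $k/n$ and a rescaled penalty. For a fixed discount factor, bounded rewards, and $k/n$ bounded away from one, the distance is $\tilde O(\sqrt{(s+1)/n})$. No mixing or compatibility condition is needed, and the number of noise features, their covariance, and the penalty enter only through logarithms. We then derive two-sided estimates for $k$ and for the prediction error. Finally, for an ergodic chain with fixed signal features and $n^a$ independent noise features, $a>1$, a suitable penalty makes the bias of the TD fixed point arbitrarily small. Adding pure noise can therefore reduce the out-of-sample error by an arbitrarily large factor.

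## 1. Introduction

Least-squares temporal difference learning (LSTD; Bradtke & Barto, 1996; Boyan, 1999) estimates a value function by solving a projected Bellman equation. When features outnumber samples, the projection can be replaced by a Lasso regression (Kolter & Ng, 2009). Ghavamzadeh et al. (2011) named the resulting fixed point Lasso-TD. They proved that on a single trajectory it is unique and satisfies oracle inequalities like those of the Lasso. They left open its sparsity and its error outside the sample.

Such methods are commonly tested by appending many coordinates of Gaussian noise to the state (Kolter & Ng, 2009; Geist et al., 2012; Suzuki & Slavakis, 2026). Unless the penalty is large, some of these coordinates are selected. In regression, false selections add variance and shrinkage. In a TD method they also change the regression target, because whatever they fit at time $t+1$ is passed back to time $t$. We ask how this feedback changes the value function that is learned.

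The answer is that false selections act as an eligibility trace. Suppose the noise features absorbed a fraction $p$ of what the signal features leave unexplained. The value passed back would then mix the signal prediction and the next target with weights $1-p$ and $p$. This is the recursion that defines the return of TD($p$) (Sutton, 1988). We prove that this picture is accurate, with $p$ equal to the observed number of false selections divided by $n$. The difficulty is that the selected features depend on the target, which in turn depends on all the noise features.

Existing analyses of sparse policy evaluation give upper bounds on the error under sufficiently strong regularization (Ghavamzadeh et al., 2011; Geist et al., 2012; Pires & Szepesvári, 2012; Hao et al., 2021; Zhao et al., 2026). The closest exact result is that of Brellmann et al. (2024), who derive deterministic equivalents for ridge-regularized LSTD with random features. For isotropic features their resolvent has the algebraic form of the trace operator below. Their estimator is linear in the rewards and selects nothing, and their analysis is asymptotic. In regression, noise features can act as a ridge penalty (Kobak et al., 2020), and the Lasso with Gaussian design has been characterized exactly in the proportional regime (Bayati & Montanari, 2012; Celentano et al., 2023). These results concern minimizers, whereas Lasso-TD is a nonsymmetric fixed point. To our knowledge, no exact characterization of an $\ell_1$-penalized TD method has been given.

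Our main tool transfers rare events from the ordinary Lasso to Lasso-TD at a polynomial cost. It is a first-moment argument of Kac–Rice type, a method used for empirical risk minimization by Asgari et al. (2025), among others. It is sharp here because the linear part of the pathwise Bellman operator is nilpotent.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|y\|_n=\|y\|/\sqrt n$. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $U$ is uniform on the unit sphere of $\mathbb R^n$ and $G\sim\mathcal N(0,I_n)$, both independent of the data. We use standard $\chi^2$ tail bounds and Lévy's inequality: a $K$-Lipschitz function of $U$ deviates from its mean by more than $K\eta$ with probability at most $2\exp(-cn\eta^2)$ (Vershynin, 2018).

Consider a Markov chain with kernel $P$, reward function $R$ bounded by $R_{\max}$, and discount factor $\gamma\in(0,1)$. Its value function $V=R+\gamma PV$ is bounded by $V_{\max}=R_{\max}/(1-\gamma)$. For a trajectory $X_1,\dots,X_n$ with $n\ge3$, let $r_t=R(X_t)$ and $v_t=V(X_t)$.

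The dictionary has two parts.

- The *signal features* $\phi=(\varphi_1,\dots,\varphi_d)^\top$ are bounded by $L$. The matrix $\Phi\in\mathbb R^{n\times d}$ has rows $\phi(X_t)^\top$.
- The *noise features* form a matrix $Z\in\mathbb R^{n\times m}$ with columns $Z_j$. Its rows are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, independent of the trajectory.

Let $S$ be the shift, $(Sy)_t=y_{t+1}$ for $t<n$ and $(Sy)_n=0$. The pathwise Bellman operator is $\hat Ty=r+\gamma Sy$, and we set $A=I-\gamma S$. We reserve $\lambda$ for the penalty and write $p\in[0,1)$ for the trace parameter. Define

$$E_p=(I-p\gamma S)^{-1},\qquad A_p=E_pA,\qquad \hat T_pf=f+E_p(\hat Tf-f).$$

Thus $\hat T_pf$ is the vector of TD($p$) returns of $f$. The linear part of $\hat T_p$ is $I-A_p=(1-p)\gamma SE_p$, whose norm is at most

$$\gamma_p=\frac{(1-p)\gamma}{1-p\gamma}\le\gamma .$$

All logarithmic factors are expressed through one number

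$$N\ge\max\{10,\,n,\,d,\,m,\,L,\,R_{\max},\,(1-\gamma)^{-1},\,\lambda,\,\lambda^{-1},\,\|\Sigma\|,\,\|\Sigma^{-1}\|\}.$$

## 3. Lasso-TD with Noise Features

The Lasso projection of $y$ onto a dictionary $\Psi$ is $\Psi\alpha$, where $\alpha$ minimizes $\|y-\Psi\alpha\|_n^2+\lambda\|\alpha\|_1$. It is non-expansive, so its composition with $\hat T$ has a unique fixed point $\tilde v$ (Ghavamzadeh et al., 2011, Lemma 1).

Take $\Psi=[\Phi,Z]$ and let $\kappa=n\lambda/2$. A *solution* is a pair $(\hat\theta,\hat\beta)$ such that $\tilde v=\Phi\hat\theta+Z\hat\beta$ and $\hat\delta=r-A\tilde v$ satisfy

$$\Phi^\top\hat\delta\in\kappa\,\partial\|\hat\theta\|_1,\qquad Z^\top\hat\delta\in\kappa\,\partial\|\hat\beta\|_1. \tag{1}$$

Eq. 1 gives $\kappa(\|\hat\theta\|_1+\|\hat\beta\|_1)=\langle\tilde v,\hat\delta\rangle\le\|\tilde v\|\|r\|-(1-\gamma)\|\tilde v\|^2$. In particular $\langle\tilde v,\hat\delta\rangle\ge0$, and

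$$\|\tilde v\|_n\le V_{\max},\qquad \|\hat\delta\|_n\le\|\hat T\tilde v\|_n\le V_{\max},\qquad \|\hat\theta\|_1+\|\hat\beta\|_1\le\frac{R_{\max}V_{\max}}{2\lambda}\le N^4. \tag{2}$$

To a solution we attach

$$\hat f=\Phi\hat\theta,\qquad \hat p=\|\hat\beta\|_0/n,\qquad \hat x=\hat T\tilde v-\hat f,\qquad \hat\tau=\|\hat x\|_n .$$

The vector $\hat x$ is the part of the target that is left for the noise features to fit.

We compare $\hat f$ with *Lasso-TD($p$)*. This is the fixed point $f_p=\Phi\theta_p$ of $\hat T_p$ followed by the Lasso projection onto $\Phi$ alone, with penalty $\lambda/(1-p)$. It does not depend on $Z$, and it satisfies

$$(1-p)\,\Phi^\top(\hat T_pf_p-f_p)\in\kappa\,\partial\|\theta_p\|_1. \tag{3}$$

We also need the ordinary Lasso on $Z$ alone. For a response $x\in\mathbb R^n$, denote its coefficients by $\beta(x)$, its fit by $w(x)=Z\beta(x)$, its residual by $\delta(x)=x-w(x)$, and its support size by $k(x)$. Almost surely, for every $x$ the coefficients are unique and the selected columns are linearly independent (Tibshirani, 2013). The residual is the Euclidean projection of $x$ onto $\{\delta:\|Z^\top\delta\|_\infty\le\kappa\}$. Almost everywhere, the derivative of $w$ is the orthogonal projection $Q_x$ onto the span of the selected columns (Tibshirani & Taylor, 2012).

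We split the fit into its components along and orthogonal to $x$:

$$w(x)=q(x)\,x+h(x),\qquad h(x)\perp x,\qquad \sigma(x)=\|h(x)\|/\|x\|,$$

with $q(0)=\sigma(0)=0$. Since $\langle w,\delta\rangle=\kappa\|\beta\|_1$, we have $0\le q<1$ and $\sigma^2\le q(1-q)$. The spherical averages

$$\bar q(\tau)=\mathbb E_U\big[q(\sqrt n\,\tau U)\big],\qquad \bar\sigma^2(\tau)=\mathbb E_U\big[\sigma^2(\sqrt n\,\tau U)\big]$$

depend only on $Z$ and $\lambda$, and not on the chain.

The map $x\mapsto x-\gamma Sw(x)$ is a bi-Lipschitz bijection of $\mathbb R^n$. We write $x(y)$ for its inverse, which is $(1-\gamma)^{-1}$-Lipschitz. By Eq. 1, $\hat\beta=\beta(\hat x)$ and $\hat x=x(\hat T\hat f-\hat f)$.

**Lemma 1.** *For any solution and any $p\in[0,1)$, let $g=Z\hat\beta-p\hat x$. Then*

$$\hat x=\hat T_p\hat f-\hat f+\gamma SE_pg,\qquad \tilde v=(1-p)\hat f+p\hat T_p\hat f+E_pg,\qquad \hat\delta=(1-p)(\hat T_p\hat f-\hat f)-A_pg .$$

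*Proof.* Solving $\hat x=\hat T\hat f-\hat f+\gamma S(p\hat x+g)$ for $\hat x$ gives the first identity. Substitute it into $\tilde v=\hat f+p\hat x+g$ and $\hat\delta=(1-p)\hat x-g$ to obtain the others. ∎

The vector $g$ need not be small. We will show that for $p=\hat p$ it behaves like isotropic noise.

## 4. Markov Design Bounds

In this section the trajectory is arbitrary and fixed, and probabilities refer to $Z$. For a solution, let

$$\varepsilon=C_0\sqrt{\frac{(\|\hat\theta\|_0+1)\log N}{n}},$$

where $C_0$ is a sufficiently large absolute constant.

### 4.1. Trace Equivalence

**Theorem 1.** *With probability at least $1-1/N$, every solution with $\varepsilon\le1$ and $\hat p<1$ satisfies*

$$\|\hat f-f_{\hat p}\|_n\le\frac{\varepsilon\,\hat\tau}{(1-\hat p)\sqrt{1-\gamma_{\hat p}^2}}\qquad\text{and}\qquad(1-\hat p-\varepsilon)\,\hat\tau\le V_{\max}.$$

**Remark 1.** The accuracy $\varepsilon$ counts only the selected *signal* features. The number of false selections may be proportional to $n$. For fixed $\gamma$ and $R_{\max}$, the bound is small when $(\|\hat\theta\|_0+1)\log N\ll n$ and $\hat p$ is bounded away from one. The noise features may be strongly correlated and superpolynomially many.

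**Remark 2. (Lasso-TD vs. Lasso)** As $\gamma\to0$, $\hat T_p$ no longer depends on $p$, and the only effect on $f_p$ is the larger penalty $\lambda/(1-p)$. For $\gamma>0$, false selections also change the Bellman operator and lower its contraction bound from $\gamma$ to $\gamma_{\hat p}$.

The proof uses three lemmas. The first concerns regression on an independent response. Let $b^2(x)=\beta(x)^\top\Sigma\beta(x)$. We call $(Z,x)$ *$\eta$-typical* if, with all functions evaluated at $x$,

$$|k/n-q|\le\eta,\qquad |q-\bar q(\|x\|_n)|\le\eta,\qquad |\sigma^2-\bar\sigma^2(\|x\|_n)|\le\eta, \tag{4}$$

$$\big|\,\|h\|_n^2-(1-q)^2b^2\,\big|\le\eta\,(1-q)\,b^2. \tag{5}$$

This property is invariant under $(Z,x)\mapsto(OZ,Ox)$ for orthogonal $O$. Relations of this kind are known for the Lasso (Bellec & Zhang, 2021; Celentano et al., 2023). We need exponential tails that are uniform in $\Sigma$, $m$ and $\lambda$. The scaling argument in Step 1 below is related to the Steiner formulas of McCoy & Tropp (2014).

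**Lemma 2.** *For all $\tau>0$ and $\eta\in(0,1]$, the pair $(Z,\tau G)$ is $\eta$-typical with probability at least $1-C\exp(-cn\eta^2)$.*

*Proof.* Let $x=\tau G$. The event $\mathcal E=\{|\|G\|_n^2-1|\le\eta/2\}$ fails with probability at most $2\exp(-cn\eta^2)$.

*Step 1: Eq. 4.* For $|t|\le1/2$, the optimality conditions give $\beta(x+tw(x))=(1+t)\beta(x)$. Hence $x\mapsto x+tw(x)$ is a bijection with Jacobian $(1+t)^{k}$. Changing variables in the Gaussian integral,

$$\mathbb E\Big[(1+t)^k\exp\Big(-tq\|G\|^2-\frac{t^2\|w\|^2}{2\tau^2}\Big)\Big]=1 .$$

On $\mathcal E$, the logarithm of the integrand is at least $t(k-nq)-|t|n\eta/2-2nt^2$. Markov's inequality with $t=\pm\eta/8$ bounds the probability of $\mathcal E\cap\{|k/n-q|>\eta\}$ by $2\exp(-n\eta^2/32)$.

Given $Z$ and $\|x\|$, both $q$ and $\sigma^2=\|w\|^2/\|x\|^2-q^2$ are 6-Lipschitz in $x/\|x\|$. Lévy's inequality gives the rest of Eq. 4.

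*Step 2: Eq. 5.* The claim is trivial if $\beta=0$. Fix a support $J$ of size $k\ge1$ and a sign vector $\varsigma$. The responses with this signed support are $x=Z_J\beta_J+\delta$, where $\beta_J$ has signs $\varsigma$, $Z_J^\top\delta=\kappa\varsigma$, and $\|Z^\top\delta\|_\infty\le\kappa$. With $\mathcal H$ denoting Hausdorff measure,

$$dx=\det(Z_J^\top Z_J)^{1/2}\,d\beta_J\,d\mathcal H^{n-k}(\delta).$$

The coarea formula for the two projections of the manifold $\{(Z_J,\delta):Z_J^\top\delta=\kappa\varsigma\}$ gives

$$\det(Z_J^\top Z_J)^{-1/2}\,d\mathcal H^{n-k}(\delta)\,dZ_J=\|\delta\|^{-k}\,d\mathcal H^{(n-1)k}(Z_J)\,d\delta .$$

Let $Z^\perp$ be the projection of the columns of $Z$ onto $\delta^\perp$, and let $w^\perp=Z^\perp\beta$. It follows that, given $(\beta,\delta,Z^\top\delta)$, the matrix $Z^\perp$ has its Gaussian law reweighted by

$$\exp\big(-\|w^\perp\|^2/2\tau^2\big)\,\det(Z_J^\top Z_J).$$

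Complete $\beta$ to a $\Sigma$-orthogonal basis $\beta,\beta^2,\dots,\beta^k$ of the vectors supported on $J$. Before reweighting, $w^\perp\sim\mathcal N(0,b^2I_{n-1})$, and the vectors $Z^\perp\beta^i$ are isotropic Gaussians, independent of $w^\perp$ and of each other. The determinant is proportional to the Gram determinant of $w,Z\beta^2,\dots,Z\beta^k$, which is a nonnegative quadratic form in $w$. Its average over the $Z^\perp\beta^i$ is invariant under the orthogonal maps that fix $\delta$. It therefore equals $c_1+c_2\|w^\perp\|^2$, where $c_1,c_2\ge0$ depend only on the conditioning.

Consequently, $\|w^\perp\|^2(b^{-2}+\tau^{-2})$ is conditionally a mixture of $\chi^2_{n-1}$ and $\chi^2_{n+1}$. Outside an event of probability $C\exp(-cn\eta^2)$, it is within $n\eta/2$ of $n$ and $\mathcal E$ holds.

The vector $w^\perp$ is also the component of $x$ orthogonal to $\delta=(1-q)x-h$. Thus $\psi=\|w^\perp\|^2/\|x\|^2$ equals $\sigma^2/((1-q)^2+\sigma^2)$, and we have shown that

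$$\big|\psi\|x\|_n^2/b^2-(1-\psi)\big|\le\eta .$$

Multiplying by $b^2((1-q)^2+\sigma^2)\le b^2(1-q)$ gives Eq. 5. ∎

The next lemma is the main step. Although $x(y)$ depends on $Z$, after a tiny perturbation of $y$ it inherits the rare events of an independent response.

**Lemma 3.** *Fix $y\in\mathbb R^n$ and $\xi\in(0,1/2]$. Let $y'$ be uniform on the ball of radius $\xi$ around $y$, independent of $Z$, and let $x'=x(y')$. Put $\mathcal R=\{x:\xi\le\|x\|\le1/\xi\}$ and $M=\big(n/(\xi(1-\gamma))\big)^C$.*

*(i) If a measurable set $\mathcal A$ is invariant under all orthogonal maps $(Z,x)\mapsto(OZ,Ox)$, then*
$$\mathbb P\big(x'\in\mathcal R,\ (Z,x')\in\mathcal A\big)\le M\sup_{\tau>0}\mathbb P\big((Z,\tau G)\in\mathcal A\big).$$

*(ii) For any measurable subset $\Omega$ of the unit sphere,*
$$\mathbb P\big(x'\in\mathcal R,\ h(x')\ne0,\ h(x')/\|h(x')\|\in\Omega\big)\le M\,\mathbb P\big(\mathrm{dist}(U,\Omega)\le\xi\big).$$

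*Proof.* We treat both parts together. In (i), let $\Omega$ be the whole sphere and regard the condition on $h$ as always satisfied. In (ii), let $\mathcal A=\{h\ne0\}$. Write $\pi_\Omega=\mathbb P(\mathrm{dist}(U,\Omega)\le\xi)$, and let $|\mathbb B|$ be the volume of the unit ball.

*Step 1: Change of variables.* The probability to be bounded equals

$$\frac1{|\mathbb B|\xi^n}\,\mathbb E\int_{\mathcal R}\mathbb I\Big\{(Z,x)\in\mathcal A,\ \tfrac{h(x)}{\|h(x)\|}\in\Omega,\ \|x-\gamma Sw(x)-y\|\le\xi\Big\}\det(I-\gamma SQ_x)\,dx .$$

The determinant is positive because $\|\gamma SQ_x\|<1$. The expression is unchanged if we replace $(Z,x)$ by $(OZ,Ox)$, where $O$ is an independent Haar orthogonal matrix.

Fix $(Z,x)\in\mathcal A$ and let $\ell=\|x\|$. The vectors $U=Ox/\ell$ and $W=Oh/\|h\|$ form a uniformly distributed orthonormal pair. If $h=0$, use any unit vector orthogonal to $x$ in place of $h/\|h\|$. The integrand becomes $\mathbb I\{\mathcal F\}\det(I-\gamma SOQ_xO^\top)$, where

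$$\mathcal F=\big\{W\in\Omega,\ \|(I-q\gamma S)\ell U-\gamma\ell\sigma SW-y\|\le\xi\big\}.$$

*Step 2: The determinant.* Let $O_k$ consist of the first $k$ columns of a Haar matrix $O$. Then $\det(I-\gamma SO_kO_k^\top)=\det(O_k^\top AO_k)$ is a principal $k\times k$ minor of $O^\top AO$. These minors are identically distributed. They sum to $\binom nk$, since every eigenvalue of $A$ equals one. Hence

$$\mathbb E\det(I-\gamma SQ)=1\quad\text{for a uniformly distributed projection $Q$ of any fixed rank.} \tag{6}$$

Now condition on $(U,W)$. Let $H$ be a product of at most two reflections that maps $(U,W)$ to an independent uniform orthonormal pair. Then $HO$ is conditionally Haar. The matrices

$$B_1=I-\gamma SOQ_xO^\top,\qquad B_2=I-\gamma S(HO)Q_x(HO)^\top$$

differ by rank at most four. So at most four eigenvalues of $B_2^{-1}B_1$ differ from one, and each has modulus at most $2/(1-\gamma)$. With Eq. 6, this gives

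$$\mathbb E[\det B_1\mid U,W]\le16(1-\gamma)^{-4}.$$

*Step 3: The probability of $\mathcal F$.* Let $t=\xi^2/(3n)$. Realize $W$ as the normalized component orthogonal to $U$ of an independent uniform unit vector $W'$. Then $Y=\langle U,W'\rangle$ is independent of $(U,W)$. The density of $|Y|$ is nonincreasing on $[0,1]$, so $\mathbb P(|Y|\le t)\ge t$.

Take an independent radius $\ell'$ such that $\ell'U$ is uniform on the shell with radii $\ell$ and $(1+t)\ell$. This shell has volume at least $nt\ell^n|\mathbb B|$. On $\mathcal F\cap\{|Y|\le t\}$ we have $\|W'-W\|\le2t\le\xi$ and, since $\sigma\le1/2$,

$$\|(I-q\gamma S)\ell'U-\gamma\ell\sigma SW'-y\|\le\xi+3\ell t\le\xi(1+1/n).$$

Because $\det(I-q\gamma S)=1$, for each $W'$ this confines $\ell'U$ to a set of volume at most $3\xi^n|\mathbb B|$. The vectors $\ell'U$ and $W'$ are independent, so

$$\mathbb P(\mathcal F)\le\frac{3\,\pi_\Omega\,\xi^n}{nt^2\ell^n}.$$

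*Step 4: Integration.* In polar coordinates, Steps 1–3 bound the probability by

$$\frac{48\,\pi_\Omega}{t^2(1-\gamma)^4}\int_\xi^{1/\xi}\mathbb P\big((Z,\ell U)\in\mathcal A\big)\frac{d\ell}\ell .$$

This proves (ii). For (i), substitute $\ell=\tau\|G\|$ and average over the event $1\le\|G\|\le n$, which has probability at least $1/2$. The integral is then at most $2\int_{\xi/n}^{1/\xi}\mathbb P((Z,\tau G)\in\mathcal A)\,d\tau/\tau$, and (i) follows. ∎

The number of selected features is discontinuous in the response. We must therefore check that the perturbation in Lemma 3 leaves it unchanged.

**Lemma 4.** *There is a radius $\zeta\ge N^{-C}$ such that the following holds with probability at least $1-1/(2N)$. We have $\|Z\|_F\le N^3$, and for every solution, $\beta(\cdot)$ has constant support and is $N^C$-Lipschitz on the ball of radius $\zeta$ around $\hat x$.*

*Proof.* By Markov's inequality, $\|Z\|_F>N^3$ has probability at most $N^{-3}$. Let $\tilde v^{j}=f^{j}+w^{j}$ and $\delta^{j}$ be the fit and residual of Lasso-TD with column $Z_j$ removed. We first show that with high probability

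$$\big|\,|\langle Z_j,\delta^{j}\rangle|-\kappa\,\big|>\kappa N^{-9}\quad\text{for all } j. \tag{7}$$

If $\|\delta^j\|\le\kappa/(2N^3)$, this follows from $\|Z\|_F\le N^3$. Otherwise, condition on the other columns. Then $\langle Z_j,\delta^j\rangle$ is Gaussian with variance at least $\|\delta^j\|^2/N$, and the inequality fails with probability at most $4N^{-11/2}$. A union bound over $j$ gives the required probability. On this event, Eq. 2 bounds the norms of all the fits and residuals below by $N^C$.

Let $J^*=\{j:|\langle Z_j,\delta^j\rangle|>\kappa\}$ and $\|x-\hat x\|\le\zeta$. We show that the support of $\beta(x)$ is $J^*$ when $\zeta$ is a small enough power of $N$.

If $j\notin J^*$, the solution without $Z_j$ also satisfies Eq. 1, so $\hat\delta=\delta^j$ by uniqueness of the fixed point. Then $|\langle Z_j,\delta(x)\rangle|\le\kappa-\kappa N^{-9}+N^3\zeta<\kappa$, and $\beta_j(x)=0$.

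Conversely, suppose $\beta_j(x)=0$. Monotonicity of the subdifferential gives

$$\langle\hat f-f^j,\hat\delta-\delta^j\rangle\ge0,\qquad\langle w(x)-w^j,\delta(x)-\delta^j\rangle\ge0 .$$

Replacing $x$ by $\hat x$ changes the second expression by at most $N^C\zeta$. Adding the two and using $\hat\delta-\delta^j=-A(\tilde v-\tilde v^j)$ gives $(1-\gamma)\|\tilde v-\tilde v^j\|^2\le N^C\zeta$. Hence $|\langle Z_j,\delta^j\rangle|\le\kappa+N^C\sqrt\zeta$, and Eq. 7 forces $j\notin J^*$.

The signs are also constant on the ball, because $Z^\top\delta(x)$ is continuous. So $\beta(\cdot)$ is affine there. It is bounded by $\|\beta(x)\|_1\le\|x\|_n^2/\lambda\le N^C$, and thus its Lipschitz constant is at most $N^C/\zeta$. ∎

*Proof of Theorem 1.* Let $\xi=N^{-C_1}$ and $\eta_s=C_2\sqrt{(s+1)\log N/n}$. The constants $C_1$, $C_2$, $C_0$ are chosen large in this order. We need only consider $s$ with $\eta_s\le1$.

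*Step 1: A uniform event.* Let $\mathcal N_s$ be a $\xi$-net of $\{\Phi\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le N^4\}$ of size at most $N^{Cs}$. For $f\in\mathbb R^n$ and $p\in\{0,1/n,\dots,1-1/n\}$, define the test vectors

$$u_1=A_p^\top(f-f_p),\qquad u_2=(SE_p)^\top(\hat T_pf-f),\qquad u_3=E_p^\top\big((1-p)f+p\hat T_pf-v\big).$$

Call a unit vector $\omega$ *generic* for $(s,f)$ if, for all these $p$, all $i$, and $B\in\{E_p,SE_p\}$,

$$|\langle u_i,\omega\rangle|\le\eta_s\|u_i\|,\qquad\Big|\|B\omega\|^2-\frac1{1-p^2\gamma^2}\Big|\le\frac{\eta_s}{(1-p)^2}.$$

We have $\|B\|\le1/(1-p)$. Summing along the diagonals of $B$ shows that $\mathbb E\|BU\|^2=\|B\|_F^2/n$ differs from $(1-p^2\gamma^2)^{-1}$ by at most

$$\frac1n\sum_{j\ge0}(j+1)(p\gamma)^{2j}\le\frac1{n(1-p)^2}.$$

By Lévy's inequality, $U$ is within $\xi$ of a non-generic vector with probability at most $Cn\exp(-cn\eta_s^2)$.

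For $f\in\mathcal N_s$, call $y'$ *bad* if $x'=x(y')$ lies in $\mathcal R$ and either $(Z,x')$ is not $\eta_s$-typical or $h(x')$ is nonzero with a non-generic direction. Apply Lemmas 2 and 3 with $y=\hat Tf-f$. The expected fraction of bad points in the ball of radius $\xi$ around $y$ is at most $N^C\exp(-cn\eta_s^2)$. This also bounds the probability that the fraction is one.

Take a union bound over $s$ and $\mathcal N_s$. For large $C_2$, with probability at least $1-1/(2N)$, each of these balls contains a point that is not bad. We work on this event and on that of Lemma 4.

*Step 2: From the net to the solution.* Fix a solution. Let $s=\|\hat\theta\|_0$, $\eta=\eta_s$, $p=\hat p$, $g=Z\hat\beta-p\hat x$, and $\nu=\hat\tau^2\bar\sigma^2(\hat\tau)$. We claim that

$$|p-q(\hat x)|+|p-\bar q(\hat\tau)|\le C\eta. \tag{8}$$

If $p<1$, we also claim that the test vectors at $(\hat f,p)$ and the matrices $B\in\{E_p,SE_p\}$ satisfy

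$$|\langle u_i,g\rangle|\le C\eta\|\hat x\|\big(\|u_i\|+\eta\|\hat x\|\big),\qquad\Big|\|Bg\|_n^2-\frac\nu{1-p^2\gamma^2}\Big|\le\frac{C\eta\hat\tau^2}{(1-p)^2}. \tag{9}$$

If $\|\hat x\|<N^{-4}$, then $\|Z^\top x\|_\infty<\kappa$ for every $x$ of that norm. The Lasso vanishes on that sphere, and both claims are trivial.

Otherwise, take $f\in\mathcal N_s$ within $\xi$ of $\hat f$, and a point $y'$ of its ball that is not bad. Then $x'=x(y')$ satisfies $\|x'-\hat x\|\le3N\xi$. For large $C_1$, the point $x'$ lies in $\mathcal R$ and in the ball of Lemma 4. Hence $k(x')=np$, the pair $(Z,x')$ is $\eta$-typical, and $h(x')$ is zero or has a generic direction.

The functions $q$, $\sigma^2$, $h$, $b^2$, $\bar q(\|\cdot\|_n)$ and $\bar\sigma^2(\|\cdot\|_n)$ change by at most $N^C\xi$ between $x'$ and $\hat x$. So do the test vectors between $f$ and $\hat f$. This exponent $C$ does not depend on $C_1$, so we can make all these changes smaller than $\eta^2\min(1,\hat\tau^2)$. Eq. 4 at $x'$ now gives Eq. 8, together with

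$$\|g-h(x')\|\le C\eta\|\hat x\|,\qquad\big|\|h(x')\|_n^2-\nu\big|\le C\eta\hat\tau^2. \tag{10}$$

Eq. 9 follows from Eq. 10 and genericity.

*Step 3: Comparison of the fixed points.* Let $e=\hat f-f_p$, so that $u_1=A_p^\top e$. By Eqs. 1 and 3, monotonicity of the subdifferential, and Lemma 1,

$$0\le\big\langle e,\ \hat\delta-(1-p)(\hat T_pf_p-f_p)\big\rangle=-(1-p)\langle e,A_pe\rangle-\langle u_1,g\rangle .$$

Squaring $\|e-u_1\|\le\gamma_p\|e\|$ gives $2\langle e,A_pe\rangle\ge\|u_1\|^2+(1-\gamma_p^2)\|e\|^2$. With $D=C\eta\|\hat x\|/(1-p)$, Eq. 9 then yields

$$(1-\gamma_p^2)\|e\|^2\le2D(\|u_1\|+D)-\|u_1\|^2\le3D^2 .$$

This is the first claim. The second follows from $(1-q(\hat x))\|\hat x\|\le\|\hat\delta\|$ and Eqs. 2 and 8. ∎

### 4.2. Sparsity and Prediction Error

We now relate the number of false selections, and the error that they cause, to the regression curves $\bar q$ and $\bar\sigma^2$.

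**Theorem 2.** *On the event of Theorem 1, every solution with $\varepsilon\le1$ satisfies*

$$|\hat p-\bar q(\hat\tau)|\le\varepsilon. \tag{11}$$

*Suppose also that $\varepsilon\le1-\hat p$. Let $\nu=\hat\tau^2\bar\sigma^2(\hat\tau)$, $\ \bar v=(1-\hat p)\hat f+\hat p\,\hat T_{\hat p}\hat f$, and $\Delta=\varepsilon\hat\tau^2/(1-\hat p)^2$. Then*

$$\Big|\hat\tau^2-\|\hat T_{\hat p}\hat f-\hat f\|_n^2-\frac{\gamma^2\nu}{1-\hat p^2\gamma^2}\Big|\le\Delta, \tag{12}$$

$$\Big|\|\tilde v-v\|_n^2-\|\bar v-v\|_n^2-\frac\nu{1-\hat p^2\gamma^2}\Big|\le\varepsilon\|\bar v-v\|_n^2+\Delta, \tag{13}$$

$$\Big|\hat\beta^\top\Sigma\hat\beta-\frac\nu{(1-\hat p)^2}\Big|\le\Delta. \tag{14}$$

**Remark 1. (Sparsity)** Up to the error in Theorem 1, $\hat f$ may be replaced by $f_{\hat p}$. Eqs. 11 and 12 then become two scalar equations for $(\hat p,\hat\tau)$. They involve only an ordinary Lasso on the noise and Lasso-TD($p$) on the signal. We do not claim that they always have a unique solution.

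**Remark 2. (Markov design vs. random design)** Eq. 13 gives the error on the trajectory. Let $\hat V(X,z)=\phi(X)^\top\hat\theta+z^\top\hat\beta$, and evaluate it at a new state $X\sim\rho$ with fresh noise $z$. Its mean squared error, which we denote by $\|\hat V-V\|_\rho^2$, is $\|\phi^\top\hat\theta-V\|_\rho^2+\hat\beta^\top\Sigma\hat\beta$. Eq. 14 thus gives the out-of-sample cost of the false selections.

*Proof of Theorem 2.* We keep the notation of the previous proof. Eq. 11 follows from Eq. 8. Lemma 1 gives

$$\hat\tau^2=\|\hat T_p\hat f-\hat f\|_n^2+\tfrac{2\gamma}n\langle u_2,g\rangle+\gamma^2\|SE_pg\|_n^2,$$

$$\|\tilde v-v\|_n^2=\|\bar v-v\|_n^2+\tfrac2n\langle u_3,g\rangle+\|E_pg\|_n^2 .$$

Since $g=(1-p)w(\hat x)-p\delta(\hat x)$, we have $\|g\|\le\|\hat x\|$. By Lemma 1 again, $\|u_2\|\le2\|\hat x\|/(1-p)^2$. Also $\|u_3\|\le\|\bar v-v\|/(1-p)$. Eq. 9 now gives Eq. 12 and, after the arithmetic-geometric mean inequality, Eq. 13.

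Eq. 14 is trivial if $\|\hat x\|<N^{-4}$. Otherwise we use Eq. 5 at $x'$. Because $\varepsilon\le1-p$ and $C_0$ is large, $1-q$ is within a factor of two of $1-p$, and $\eta\le(1-q)/2$. Hence $(1-q)^2b^2\le2\|h\|_n^2\le C(1-q)\hat\tau^2$. Using Eq. 5 once more,

$$\big|\|h\|_n^2-(1-p)^2b^2\big|\le C\eta(1-p)b^2\le C\eta\hat\tau^2 .$$

Combine this with Eq. 10 and $|b^2(x')-b^2(\hat x)|\le\eta^2\hat\tau^2$. ∎

## 5. Random Design Limit

We now let $n\to\infty$. Assume that the chain is stationary and ergodic with law $\rho$, and that the signal features are fixed and linearly independent in $L^2(\rho)$. Let $\Pi$ be the orthogonal projection onto their span. The TD($p$) fixed point $V_p$ (Tsitsiklis & Van Roy, 1997) is the function in this span that satisfies $\Pi D_p=0$, where

$$D_p=(I-p\gamma P)^{-1}(R+\gamma PV_p-V_p).$$

Let $\tau_p$ be the root mean square of $\sum_{t\ge1}(p\gamma)^{t-1}\big(R(X_t)+\gamma V_p(X_{t+1})-V_p(X_t)\big)$.

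**Theorem 3.** *Under these assumptions, let $\Sigma=I$, $m=\lceil n^a\rceil$ and $\lambda=2\mu\sqrt{2\log(m/n)/n}$, for fixed $a>1$ and $\mu>0$. Then, in probability,*

$$\|\hat V-V_{\hat p}\|_\rho\to0,\qquad(1-\hat p)\max(\tau_{\hat p},\mu)\to\mu, \tag{15}$$

*and*

$$\|\hat V-V\|_\rho^2\le\|V-\Pi V\|_\rho^2+\Big(\frac{\gamma\mu}{1-\gamma}\Big)^2+o_{\mathbb P}(1). \tag{16}$$

**Remark 1. (The constant in the penalty)** This penalty has the usual order $\sqrt{\log m/n}$. If $\mu<\tau_0$, Eq. 15 shows that $\hat p$ stays away from zero. The constant $\mu$ thus affects which TD fixed point is approached. The approximation error enters Eq. 16 with constant one. In the oracle inequalities of Ghavamzadeh et al. (2011), which use a larger penalty, its norm is multiplied by $1/(1-\gamma)$.

**Remark 2. (Noise features can help)** Let the $X_t$ be independent and uniform on $\{-1,1\}$, and put $\vartheta=\sqrt{1-\gamma}$. Take $R(X)=X-\vartheta$ and one signal feature $\varphi(X)=1+\vartheta X$. Then $V(X)=X-1/\vartheta$ and $\|V-\Pi V\|_\rho^2=4/(1+\vartheta^2)\le4$.

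Without noise features, Lasso-TD satisfies $|\hat\theta|\le|\Phi^\top r|/(\Phi^\top A\Phi)\to0$, because $\mathbb E[\varphi R]=0$. Its squared error therefore tends to $1+1/(1-\gamma)$ for *every* sequence of penalties. With the noise features of Theorem 3 and $\mu=1-\gamma$, its squared error is at most $5+o_{\mathbb P}(1)$.

*Proof of Theorem 3.*

*Step 1: The regression curves.* Let $t_n=\sqrt{2\log(m/n)}$, so that $\kappa=\mu\sqrt n\,t_n$. Let $\mathcal C=\{\delta:\|Z^\top\delta\|_\infty\le\kappa\}$, and fix a small $\eta>0$.

For a unit vector $u$ and large $n$, the Gaussian tail gives

$$\mathbb P\big(\|Z^\top u\|_\infty\le(1-\eta)t_n\big)\le\exp\big(-n(m/n)^\eta\big).$$

Take a union bound over a $1/n$-net of the sphere, which has size at most $(3n)^n$. With probability tending to one, $\max_j\|Z_j\|\le2\sqrt n$. Since $\eta$ is arbitrary, all $\delta\in\mathcal C$ satisfy $\|\delta\|_n\le\mu+o_{\mathbb P}(1)$.

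By linear programming duality, $\max_{\delta\in\mathcal C}\langle\delta,U\rangle=\kappa\min\{\|\beta\|_1:Z\beta=U\}$. Every feasible $\beta$ lies in the kernel of $(I-UU^\top)Z$, a uniformly random subspace of codimension $n-1$. On such a subspace, the supremum of $\|\beta\|/\|\beta\|_1$ has expectation at most $C\sqrt{\log m/n}$, by the $M^*$ bound (Vershynin, 2018, Section 9.4).

Let $z=Z^\top U\sim\mathcal N(0,I_m)$. The vector $z'$ with entries $(|z_j|-(1+\eta)t_n)_+$ has $\mathbb E\|z'\|^2=o(n)$. Therefore

$$1=\langle z,\beta\rangle\le(1+\eta)t_n\|\beta\|_1+\|z'\|\|\beta\|\le(1+\eta+o_{\mathbb P}(1))\,t_n\|\beta\|_1 .$$

So $\max_{\delta\in\mathcal C}\langle\delta,U\rangle\ge\sqrt n(\mu-o_{\mathbb P}(1))$. Together with the bound on its radius, this shows that $\mathcal C$ contains a point within $o_{\mathbb P}(1)$ of $\mu\sqrt nU$ in $\|\cdot\|_n$. The set $\mathcal C$ is convex and contains zero. Hence the projection of $\tau\sqrt nU$ onto $\mathcal C$ is within $o_{\mathbb P}(1)$ of $\min(\tau,\mu)\sqrt nU$. As $q$ and $\sigma$ are bounded,

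$$\bar q(\tau)\to(1-\mu/\tau)_+,\qquad\bar\sigma^2(\tau)\to0\qquad\text{in probability.}$$

The convergence is uniform on bounded intervals. Away from zero, the curves are uniformly Lipschitz. For all $\tau$ below a positive constant, the fit vanishes whenever $\|z\|_\infty\le2\sqrt{\log m}$, which has probability tending to one.

*Step 2: Applying Theorems 1 and 2.* Let $\Pi_n$ be the orthogonal projection onto the range of $\Phi$. With probability tending to one, $\max_j\|\Pi_nZ_j\|\le C\sqrt{\log m}$. Since $\hat f=\Pi_n\tilde v-\Pi_nZ\hat\beta$, Eq. 2 then bounds $\|\hat f\|_n$, and hence $\hat\tau$, by a constant independent of $n$.

We may take $N$ polynomial in $n$, so $\varepsilon\to0$. Eq. 11 and Step 1 give $\hat p=(1-\mu/\hat\tau)_++o_{\mathbb P}(1)$, which is bounded away from one, and $\nu\to0$. Theorem 1 and Eqs. 12 and 14 now give

$$\|\hat f-f_{\hat p}\|_n\to0,\qquad\|\hat\beta\|\to0,\qquad\hat\tau-\|\hat T_{\hat p}f_{\hat p}-f_{\hat p}\|_n\to0 .$$

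*Step 3: The ergodic limit.* Expand $E_p$ as a geometric series and apply the ergodic theorem to each lag. The quantities $\Phi^\top\Phi/n$, $\Phi^\top A_p\Phi/n$, $\Phi^\top E_pr/n$ and $\|E_p(r-A\Phi\theta)\|_n^2$ converge to their stationary values, uniformly in $p$ and in bounded $\theta$.

The symmetric part of $\Phi^\top A_p\Phi/n$ dominates $(1-\gamma)\Phi^\top\Phi/n$, whose limit is positive definite. Moreover, $\lambda/(1-\hat p)\to0$. So Eq. 3 gives $\|\phi^\top\theta_{\hat p}-V_{\hat p}\|_\rho\to0$, and then $\hat\tau-\tau_{\hat p}\to0$. With Step 2, this proves Eq. 15.

*Step 4: The bias.* By the definition of $D_p$,

$$V-V_p=D_p+(1-p)\gamma P(I-\gamma P)^{-1}D_p .$$

Jensen's inequality gives $\|D_p\|_\rho\le\tau_p$. Applying $\Pi$, we obtain $\|\Pi V-V_p\|_\rho\le\gamma(1-p)\tau_p/(1-\gamma)$. Eq. 16 follows from Eq. 15 and the Pythagorean theorem. ∎

## 6. Conclusions

We studied Lasso-TD on a single trajectory with Gaussian noise features that are independent over time. When few signal features are selected and the number of false selections stays below a fixed fraction of $n$, the signal part is close to Lasso-TD($\hat p$). The trace parameter $\hat p$ is the number of false selections per sample. We also obtained two-sided estimates for the sparsity and the prediction error, and showed that false selections can remove almost all of the bias of the TD fixed point.

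Several questions remain open: 1) whether the equivalence holds for non-Gaussian noise, where rotation invariance is not available; 2) when Eqs. 11 and 12 determine $\hat p$ uniquely; and 3) whether an effective trace can be estimated from data when the dictionary is not divided into signal and noise.
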